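# Decoding Hidden Markov Models in Less Memory Than Viterbi via Succinct (max, +)-Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to decode a time-homogeneous Hidden Markov Model with $n$ states, as a function of how often its $m$ observations may be read. In a single pass, the Viterbi algorithm stores $n\log n$ bits of backpointers per observation. We show that $O(n)$ bits suffice, with $O(n^2)$ expected time per observation and arbitrary real probabilities. The key is a code of linear length, with quadratic encoding and decoding time, for the maximizing indices of a matrix-vector $(\max,+)$-multiplication. If more time is allowed, the optimal rate for $n\ge 3$ is exactly $\log\binom{n}{\lfloor n/2\rfloor}$ bits per observation. We then prove an unconditional lower bound for decoders that may reread their input. For fixed $n$ and $O(m^\alpha)$ bits of memory, $0<\alpha\le1$, the optimal number of reads per observation is exactly $\min\{n-1,\lceil1/\alpha\rceil\}$, up to $o(1)$.

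## Introduction

The maximum *a posteriori* decoding (MAPD) problem asks for a most probable state path of a Hidden Markov Model (HMM), given a sequence of observations. The algorithm of Viterbi (1967) solves it in $O(mn^2)$ time with a table of $mn$ backpointers. Cairo, Farina, and Rizzi (2016) viewed this algorithm as a sequence of $(\max,+)$-multiplications by one fixed matrix, and used their knowledge of the matrix to remove a factor $\log n$ from the running time. We ask what the same knowledge is worth in *memory*.

**Memory of decoding.** Earlier work saves memory in two ways. The first keeps to one pass and discards backpointers that can no longer matter (Šrámek, Brejová, and Vinař 2007). This helps when the candidate paths merge quickly. If $\Omega(n)$ of them stay disjoint, it still keeps $\Theta(mn\log n)$ bits. One can also store the observations themselves, which is cheap for small alphabets but not when each observation is, say, a vector of $n$ emission scores.

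The second way is to reread the observations. Checkpointing uses $r$ passes and memory proportional to $m^{1/r}$ (Grice, Hughey, and Speck 1997). Recent divide-and-conquer decoders use $O(n)$ scores and $O(\log m)$ passes (Ciaperoni et al. 2022; Deng et al. 2025). Optimal schedules are known within the class of checkpointing schemes (Griewank 1992), and Backurs and Tzamos (2017) gave conditional lower bounds on the decoding time. We know of no earlier lower bound on the rereading done by an arbitrary decoder.

**Approach.** The backpointers of one step are the maximizing indices, or *witnesses*, of a multiplication. A fixed $n\times n$ matrix has fewer than $4^n$ witness vectors. This count is classical: for matrices over $\{0,-\infty\}$ it is Fredman's bound for set maxima (see Graham, Yao, and Yao 1980). However, decoding the resulting code means solving an assignment problem.

To obtain quadratic time, we alternate two reductions. One removes columns, using the maxima over a few columns as thresholds, in the spirit of Goddard et al. (1993). The other removes rows by the sampling technique of Clarkson (1995). For the lower bound on rereading, we apply the time-slicing method of Borodin and Cook (1982) at many scales and charge each read to only one scale, an idea familiar from Pătraşcu and Demaine (2006).

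**Contributions.**

1. We encode the witnesses of an $n\times n$ multiplication in $O(n)$ bits and quadratic time. This gives a one-pass decoder with $O(mn^2)$ expected time and $O(n)$ bits per observation (Theorems 1 and 2).
2. We find the exact one-pass rate, $\log\binom n{\lfloor n/2\rfloor}$ bits per observation (Theorem 3).
3. We find the exact tradeoff between memory and reads for every fixed $n$. Checkpointing is optimal among all decoders, including randomized ones, for up to $n-2$ reads per observation, and stops being optimal at $n-1$ (Theorem 4).

## Preliminaries

### Notation

Logarithms are in base 2, $\mathbb R_*=\mathbb R\cup\{-\infty\}$, and $\max\emptyset=-\infty$. We write
$$(\mathbf A*\mathbf b)[i]=\max_j\{\mathbf A[i,j]+\mathbf b[j]\}.$$

To break ties we use numbers $a+k\epsilon$, with $a\in\mathbb R$ and $k\in\mathbb Z$. They are added componentwise and compared lexicographically. Note that $\epsilon$ is the least positive such number.

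### Hidden Markov Models

An HMM has initial probabilities $\pi_s$, transition probabilities $t_{s'}(s)$ and emission probabilities $e_s(a)$. We call their logarithms *scores*. The score of a path $X$ for observations $Y=(y_1,\dots,y_m)$ is the sum $\log\Pr(X,Y)$ of its initial, transition and emission scores. We assume $\Pr(Y)>0$.

Our hard models are specified by unnormalized integer scores, and the last symbol of each hard input can be emitted by only one state. Such models can be normalized as follows. Given transition scores $w(s',s)$ and emission scores $u(s,a)$, put
$$Z_{s'}=\sum_s2^{w(s',s)},\qquad t_{s'}(s)=2^{w(s',s)}/Z_{s'},\qquad e_s(a)=Z_s\,2^{u(s,a)}/Z,$$
where $Z$ is large and one unused symbol takes the remaining emission probability. Rescale the initial weights to sum to 1. The factors $Z_s$ cancel except at the last state, which is forced. Hence the optimal paths do not change.

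### The Viterbi algorithm

Let $\mathbf A[s,s']=\log t_{s'}(s)$, let $\mathbf e_t$ be the vector of emission scores of $y_t$, and define
$$\mathbf f_1=\log\pi,\qquad \mathbf f_{t+1}=\mathbf A*(\mathbf f_t+\mathbf e_t).$$

*Layer* $t$ has a node for each state with a finite entry in $\mathbf f_t$. For $1\le t<m$, *step* $t$ reads $y_t$, computes $\mathbf f_{t+1}$, and gives each node of layer $t+1$ a parent in layer $t$, namely the largest maximizing index. Step $0$ attaches layer 1 to a root. Step $m$ reads $y_m$ and attaches a sink, the only node of layer $m+1$, to the largest maximizer of $\mathbf f_m+\mathbf e_m$.

The path $v_0,v_1,\dots,v_{m+1}$ from the root to the sink is a most probable state path. We call it the *main path*.

### Decoders

The model and the observations are read-only. The output is a write-only list of statements "$x_t=s$", in any order. None of these counts as memory. A *one-pass* decoder reads $y_1,\dots,y_m$ once, in this order.

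Our algorithms use bits and *registers*. A register holds one score or index, and scores are added, subtracted and compared in unit time. Our lower bounds count all memory in bits. On the hard models, $O(\log nm)$ bits per register suffice.

## The witness encoding problem

**Definition 1.** A $p\times q$ *instance* consists of a matrix $\mathbf A\in\mathbb R_*^{p\times q}$ with a finite entry in every row, and a vector $\mathbf b$ of $q$ finite numbers with pairwise distinct $\epsilon$-coefficients. Its *size* is $\max\{p,q\}$. In each row, the finite sums $\mathbf A[i,j]+\mathbf b[j]$ are distinct. The *witness vector* $\sigma$ maps each row $i$ to the column with the largest sum.

A Viterbi step is an instance once we delete the columns where the vector is $-\infty$, delete the rows left without a finite entry, and add $j\epsilon$ to coordinate $j$ of the vector.

**Problem 1 (Witness encoding).** Given an instance $(\mathbf A,\mathbf b)$, produce a short bit string from which $\sigma$ can be recovered by a decoder that knows $\mathbf A$ but not $\mathbf b$.

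The following standard fact shows that short strings exist.

**Lemma 1.** Among all maps $\sigma'$ that use each column as many times as $\sigma$ does, $\sigma$ is the unique maximizer of $\sum_i\mathbf A[i,\sigma'(i)]$.

*Proof.* The map $\sigma$ uniquely maximizes $\sum_i(\mathbf A[i,\sigma'(i)]+\mathbf b[\sigma'(i)])$, and $\sum_i\mathbf b[\sigma'(i)]$ is the same for all the maps considered. ∎

Our fast code is recursive. We say that an instance *reduces* to instances $I_1,\dots,I_k$ with a given *hint* if:

- the encoder can build the hint and all the $I_i$ from $(\mathbf A,\mathbf b)$;
- the decoder can build the matrix of each $I_i$ from $\mathbf A$, the hint, and the witness vectors of $I_1,\dots,I_{i-1}$;
- the decoder can compute $\sigma$ from $\mathbf A$, the hint, and all $k$ witness vectors.

The codeword is the hint followed by the codewords of $I_1,\dots,I_k$. The length of every hint will be determined by the corresponding matrix, so no delimiters are needed. Instances with no rows are omitted.

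## From large instances to small ones

**Lemma 2 (Fewer columns).** Let $D\ge2$ be an integer constant. An instance of size $N\ge D$ reduces, with a hint of $O(N)$ bits, to at most two instances, each with at most $(2D^2+1)N$ rows and $(3+\ln D)N/D$ columns. Both sides take $O(N^2)$ time.

*Proof.* Call a row *long* if it has at least $D$ finite entries. For every other row, the hint gives the rank of $\sigma(i)$ among the columns with a finite entry, in $\lceil\log D\rceil$ bits. From now on we consider only long rows. Let $\mathrm{top}(i)$ be the set of the $D$ columns with the largest sums in row $i$.

**Choosing columns.** The encoder builds a set $C$ of columns in three stages.

1. Take every column that belongs to more than $D^2$ sets $\mathrm{top}(i)$. There are at most $N/D$ of them.
2. Repeat $\lceil(N/D)\ln D\rceil$ times: take a column that belongs to the most sets $\mathrm{top}(i)$ not yet met by $C$. Each choice meets at least a fraction $D/N$ of these sets, so at most $N/D$ remain.
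3. Take one column from each remaining set.

Then $|C|\le(3+\ln D)N/D$, and $C$ meets every $\mathrm{top}(i)$. The first instance is the restriction of $(\mathbf A,\mathbf b)$ to the long rows and the columns in $C$. Let $\tau$ be its witness vector. We have $\tau(i)\in\mathrm{top}(i)$, and $\tau(i)=\sigma(i)$ whenever $\sigma(i)\in C$.

**Colouring rows.** Draw an arc from $i$ to $i'\ne i$ if $\sigma(i)\in\mathrm{top}(i')\setminus C$. By stage 1, all out-degrees are at most $D^2$. So every subgraph has a vertex of total degree at most $2D^2$, and the encoder can greedily find a proper colouring with $2D^2+1$ colours.

The hint contains $C$ as a bit mask, the colouring, and one bit for each pair $(j,c)$ of a column and a colour. This bit is set if $j\notin C$ and some row of colour $c$ has witness $j$.

**The second instance.** Define a matrix $\mathbf G$, with rows $(j,c)$ for $j\notin C$ and columns $u\in C$, by
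$$\mathbf G[(j,c),u]=\max\{\mathbf A[i,j]-\mathbf A[i,u]\;:\; i\text{ has colour }c,\ \tau(i)=u\}.$$
Delete its rows with no finite entry. The second instance consists of $\mathbf G$ and the restriction of $-\mathbf b$ to $C$. The decoder can build $\mathbf G$ in $O(N^2)$ time once it knows $\tau$.

**Recovering $\sigma$.** Suppose that row $i$ has colour $c$ and that $j=\sigma(i)\notin C$. For any row $i'$, let
$$\gamma(i')=\mathbf A[i',j]+\mathbf b[j]-\mathbf A[i',\tau(i')]-\mathbf b[\tau(i')].$$
Then $\gamma(i)>0$. If $\gamma(i')>0$ for some $i'\neq i$, then $j$ beats $\tau(i')$ in row $i'$. Hence $j\in\mathrm{top}(i')$, and $i'$ does not have colour $c$. So $i$ is the unique maximizer of $\gamma$ among the rows of colour $c$.

Now $\mathbf G[(j,c),u]-\mathbf b[u]$ is the maximum of $\gamma(i')-\mathbf b[j]$ over the rows $i'$ of colour $c$ with $\tau(i')=u$. Therefore the witness of row $(j,c)$ is $u=\tau(i)$, and $i$ is the only row attaining $\mathbf G[(j,c),u]$.

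For every set bit $(j,c)$, the decoder finds this row and gives it the witness $j$. Every remaining row $i$ has witness $\tau(i)$. ∎

Lemma 2 increases the number of rows. The next lemma makes up for this.

**Lemma 3 (Fewer rows).** A $p\times q$ instance reduces, with a hint of at most $2p$ bits, to at most three instances, each with at most $2\sqrt{pq}$ rows and $q+1$ columns. The encoder takes $O(pq)$ expected time and the decoder takes $O(pq)$ time.

*Proof.* If $p\le4q$, the instance itself meets the bounds. Assume $p>4q$. Say that a vector $\mathbf z$ *respects* row $i$ if
$$\mathbf A[i,\sigma(i)]+\mathbf z[\sigma(i)]\ \ge\ \mathbf A[i,j]+\mathbf z[j]+\epsilon\qquad\text{for all } j\ne\sigma(i).$$
The vector $\mathbf b$ respects every row. We will transmit a substitute for $\mathbf b$ that respects most rows.

**A substitute vector.** For a set $R$ of rows, define a matrix $\mathbf W$ with rows $1,\dots,q$ and columns $0,\dots,q$. Put $\mathbf W[u,0]=0$ and $\mathbf W[u,u]=-\infty$, and otherwise
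$$\mathbf W[u,j]=\max\{\mathbf A[i,j]-\mathbf A[i,u]\;:\; i\in R,\ \sigma(i)=u\}.$$
For every finite entry, draw an arc $j\to u$ of length $\mathbf W[u,j]+\epsilon$. A vector $\mathbf z$ respects all rows of $R$ exactly when
$$\mathbf z[u]\ge\mathbf z[j]+\mathbf W[u,j]+\epsilon\tag{1}$$
for all arcs with $j\ne0$.

Since $\mathbf b$ satisfies (1), no cycle has positive length. No cycle has length zero either, because its $\epsilon$-coefficient is its number of arcs. Let $\mathbf z_R[u]$ be the length of a longest path from $0$ to $u$. Then $\mathbf z_R$ satisfies (1).

The encoder can compute $\mathbf z_R$ in $O(q^2)$ time. It sets $\mathbf b[0]=\min_u\mathbf b[u]-\epsilon$ and runs Dijkstra's algorithm with the nonnegative arc costs $\mathbf b[u]-\mathbf b[j]-\mathbf W[u,j]-\epsilon$.

**Transmitting it.** For $u\ge1$ we have $\mathbf z_R[u]=(\mathbf W*\mathbf z_R)[u]+\epsilon$. Obtain $\mathbf z'$ by replacing each $\mathbf z_R[j]=a+k\epsilon$ with $a+((q+1)k+j)\epsilon$. Then $(\mathbf W,\mathbf z')$ is an instance. Let $\theta$ be its witness vector.

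The finite entries of $\mathbf W$ are real, so $\theta(u)$ also maximizes $\mathbf W[u,j]+\mathbf z_R[j]$. The arcs $\theta(u)\to u$ contain no cycle, since it would have length zero. They therefore form a tree of longest paths rooted at $0$. Thus $\mathbf W$ and $\theta$ determine $\mathbf z_R$ in $O(q)$ time.

**Sampling.** For each $u$ with $\theta(u)\neq0$, select one row of $R$ attaining $\mathbf W[u,\theta(u)]$. Removing an unselected row from $R$ lengthens no arc and preserves the tree arcs, so it does not change $\mathbf z_R$. Hence, for every $R$, there are at most $q$ rows $i\in R$ that $\mathbf z_{R\setminus\{i\}}$ fails to respect.

Let $R$ be a uniformly random set of $\rho=\lceil\sqrt{pq}\rceil<p$ rows, and let $V$ be the set of rows that $\mathbf z_R$ fails to respect. We use the usual backward analysis (Gärtner and Welzl 2001). For a uniformly random $i\notin R$, condition on the set $R\cup\{i\}$. Then $i$ is uniform in this set, so $\Pr(i\in V)\le q/(\rho+1)$. It follows that
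$$\mathbb E|V|\le\frac{(p-\rho)q}{\rho+1}<\sqrt{pq}.$$
The encoder resamples until $|V|\le2\sqrt{pq}$, which takes at most two trials in expectation.

**The reduction.** The hint consists of $R$ and $V$ as bit masks. The three instances are the restriction of $(\mathbf A,\mathbf b)$ to $R$, then $(\mathbf W,\mathbf z')$, and then the restriction of $(\mathbf A,\mathbf b)$ to $V$. The first gives the decoder $\mathbf W$, the second gives $\mathbf z_R$, and the third gives $\sigma$ on $V$. For $i\notin V$, the witness $\sigma(i)$ is the unique maximizer of $\mathbf A[i,j]+\mathbf z_R[j]$. ∎

## A one-pass decoder with $O(n)$ bits per observation

**Theorem 1.** For instances of size $N$, Problem 1 can be solved with $O(N)$ bits in the worst case. Encoding takes $O(N^2)$ expected time. Decoding is deterministic, is always correct, and takes $O(N^2)$ time. Both use $O(N^2)$ registers.

*Proof.* If $N<D$, write $\sigma$ explicitly. Otherwise apply Lemma 2, apply Lemma 3 to each resulting instance, and then apply Lemma 3 once more to each of the results.

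Let $p=(2D^2+1)N$ and $q=(3+\ln D)N/D$. We obtain at most 18 instances. Each has at most $q+2\le3q$ columns, and its number of rows is at most
$$2\sqrt{2\sqrt{pq}\,(q+1)}\ \le\ 4p^{1/4}q^{3/4}\ =\ O\big(D^{-1/4}\ln D\big)\cdot N.$$
Fix $D$ so large that all these instances have size at most $N/36$. The code length $L$ and the running time $T$ then satisfy
$$L(N)\le18\,L(N/36)+O(N),\qquad T(N)\le18\,T(N/36)+O(N^2).$$
Hence $L(N)=O(N)$ and $T(N)=O(N^2)$. The workspace obeys the same recurrence as the time. ∎

**Theorem 2.** The MAPD problem can be solved in one pass and $O(mn^2)$ expected time, using $O(mn)$ bits and $O(n^2)$ registers.

*Proof.* Run the Viterbi algorithm. At each step $1\le t<m$, store bit masks of the rows and columns of its instance, together with the codeword of Theorem 1. Step $m$ gives $v_m$. Then decode the codewords from last to first, following one pointer in each. ∎

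The hidden constant is large. With a slower traceback, we can attain the best possible one. Let
$$\beta_n=\log\binom n{\lfloor n/2\rfloor}=n-\tfrac12\log n+O(1).$$

**Theorem 3.** The MAPD problem can be solved in one pass and polynomial time with $m\beta_n+O(n^2\sqrt m\log nm)$ bits and $O(n^2)$ registers. Conversely, for every $n\ge3$ there is an HMM with $n$ states on which every one-pass decoder that never errs needs $(m-1)\beta_n$ bits, for all $m$.

*Proof.* **Upper bound.** Buffer the backpointers in batches of $\lceil\sqrt m\rceil$ steps. Consider a batch that spans layers $a,\dots,b$. Let $U_b$ be all of layer $b$, and for $a\le t<b$ let $U_t$ be the set of parents of $U_{t+1}$. The main path stays inside these sets.

Since $|U_t|\le|U_{t+1}|$, the size changes at fewer than $n$ steps. Store $U_b$, and store the indices and pointers of these steps explicitly. This takes $O(n^2\log nm)$ bits and determines all the sizes.

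Next, store the rank of each $U_t$, $t<b$, among the sets of its size. Written as the digits of one number in base $\binom n{\lfloor n/2\rfloor}$, the ranks take at most $(b-a)\beta_n+1$ bits. The buffer can now be reused.

At every remaining step, the pointers form a bijection $U_{t+1}\to U_t$. By Lemma 1, it is the unique optimal assignment of the corresponding submatrix of $\mathbf A$. The traceback recovers it by the Hungarian method in $O(n^3)$ time.

**Lower bound.** Take states $1,\dots,n$, initial scores $0$, and transition scores $\mathbf A[s,s']=2ss'$. The alphabet has one symbol for each emission vector whose entries are $-\infty$ or integers of absolute value at most $8n^2$.

Let $k=\lceil n/2\rceil\ge2$. Choose arbitrary $k$-sets of states $U_t=\{u_t^1<\dots<u_t^k\}$ for $t<m$, and let $U_m=\{1,\dots,k\}$. For $t<m$, define $\mathbf b_t$ to be $-\infty$ outside $U_t$, and
$$\mathbf b_t[u_t^1]=0,\qquad \mathbf b_t[u_t^{j+1}]=\mathbf b_t[u_t^j]-(u_t^{j+1}-u_t^j)(2u_{t+1}^j+1).$$
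Let $y_t$ be the symbol with emission vector $\mathbf b_t-\mathbf f_t$, so that $\mathbf f_{t+1}=\mathbf A*\mathbf b_t$. This symbol exists, since the finite entries of $\mathbf b_t$ and $\mathbf f_t$ have absolute value at most $3n^2$ and $5n^2$ respectively.

In row $s$ of this multiplication, the sum in column $u_t^{j+1}$ minus the sum in column $u_t^j$ is
$$(u_t^{j+1}-u_t^j)(2s-2u_{t+1}^j-1).$$
For $s=u_{t+1}^i$, this is positive when $j<i$ and negative when $j\ge i$. So the unique best parent of $u_{t+1}^i$ is $u_t^i$.

Let $y_m$ force a state $i\le k$. The unique optimal path is then $(u_1^i,\dots,u_m^i)$. These $k\ge2$ paths differ at every position, so the decoder can output nothing before it reads $y_m$. Its memory at that moment must therefore determine all $k$ paths, and with them $U_1,\dots,U_{m-1}$. There are $2^{(m-1)\beta_n}$ choices of these sets. ∎

The saving requires that the transitions do not depend on the observations. If they may, as in a conditional random field, let each symbol force an arbitrary permutation of the states. The same argument then gives a lower bound of $(m-1)\log n!$ bits.

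## Decoders that reread the observations

We now allow random access to $Y$. For the lower bound, a decoder with *$S$ bits and $T$ reads* works in $T$ rounds, starting from a fixed memory state. In each round it reads one position, updates its memory, and outputs any number of statements. Its actions are arbitrary functions of the memory, the round number and, once it is read, the current symbol. It succeeds if its set of statements describes a most probable path. A randomized decoder is a distribution over such decoders.

**The hard model.** The model $\mathcal H_n$ has states $0,\dots,n-1$. Starting in a nonzero state, or entering one from a different state, scores $-3$. All other initial and transition scores are $0$. The emission scores are $0$ except as listed below, where $1\le k<n$.

| Symbol | Emission scores |
|---|---|
| blank $\circ$ | no exceptions |
| wall $\#_k$ | $-\infty$ in state $k$ |
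| bonus $+_k$ | $1$ in state $k$ |
| mark $\star_k$ | $1$ in state $k$, and $-\infty$ in states below $k$ |
| end $\dashv$ | $-\infty$ in all nonzero states |

**The hard inputs.** A block of level $0$ is a single position, called a *cell*. A block of level $k\geq1$ has the form
$$\#_k\ +_k\ (\text{a sequence of blocks of level }k-1)\ +_k\ \#_k .$$
An input is a sequence of blocks of some level $d<n$, followed by one or more end symbols.

Some blocks of positive level are *marked*, and each marked block selects one of its cells. A cell shows $\star_k$ if $k$ is the highest level of a block that selected it. It shows $\circ$ if no block selected it.

**Lemma 4.** On such an input, an optimal path is in state $0$ at a cell if and only if no marked block contains that cell.

*Proof.* The score of a feasible path is the sum of the contributions of its maximal runs in nonzero states. A run in state $k$ contains no $\#_k$. So it either avoids all blocks of level $k$, or stays in the *interior* of one, that is, strictly between its two walls. It pays $3$ and collects at most two bonuses and one mark. Its contribution is thus at most $0$, with equality only if the run is the whole interior of a marked block of level $k$.

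Consider the path that spends the interior of each maximal marked block in the state equal to its level, and is in state $0$ elsewhere. This path is feasible. It has score $0$, because the mark of a maximal marked block is never hidden by a higher one.

Hence every nonzero run of an optimal path is the interior of a marked block. Conversely, the mark of a maximal marked block of level $k$ forces a state at least $k$. By maximality, the run covering that mark is the interior of that same block. ∎

Before reporting state $0$ at a cell, a decoder must therefore scan the $d$ blocks around it. We show that with little memory these scans cannot be shared.

**Lemma 5.** Let $1\le d<n$, $h\ge7$ and $S\ge\log m$ be integers, and let $\lambda=8dh^2$. Suppose that
$$m\ge6\lambda^2(2\lambda^2S)^{d-1}.$$
Then every randomized decoder for $\mathcal H_n$ with $S$ bits and success probability at least $1/2$ needs $T\ge(1-6/h)\,dm$ reads.

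*Proof.* We may assume $T\le dm$.

**The input distribution.** Let each block of level $k$ have $L_k$ cells, where $L_1=8h$ and $L_{k+1}=2\lambda^2SL_k$. A block of level $d$ then has length
$$\ell=L_d\Big(1+\sum_{k=1}^d4/L_k\Big)\le(1+1/h)L_d.$$
Take $Q=\lfloor(m-1)/\ell\rfloor$ such blocks, and fill up to length $m$ with end symbols. The hypothesis gives $m\ge6\lambda hL_d$, so $Q\ge3\lambda h$. Since $(Q+1)\ell\ge m$, the number of cells is
$$M=QL_d\ge(1-1/h)^2m\ge(1-2/h)m\ge m/2.$$

Mark every block of positive level independently with probability $\delta=1/(8dh)$, and let each marked block select a uniformly random cell. By averaging, fix a deterministic decoder that succeeds with probability at least $1/2$ on this distribution.

**Windows.** For $1\le k<d$, cut the rounds into consecutive *windows of level $k$* of length $w_k=L_{k+1}/h$, the last possibly shorter. The only window of level $d$ is the whole computation. Since $w_k$ divides $w_{k+1}$, the windows are nested. Put $w_0=0$.

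A round *clears* a block if it reports state $0$ for one of its cells. By Lemma 4, a successful run clears no marked block.

Suppose that a block $B$ of level $k$ is cleared in a window $I$ of level $k$, and let $t(I,B)$ be the first round of $I$ that clears it. We say that $B$ is *checked* in $I$ if at least $(1-1/h)L_k$ distinct cells of $B$ are read in $I$ up to and including that round. Otherwise $B$ is *guessed* in $I$.

**Few blocks are guessed.** Fix a window and a memory state, and run the window from that state on a random input. When a cell is read, reveal which blocks selected it. When a block is guessed, reveal whether it is marked, treating simultaneous guesses one at a time.

Given everything revealed so far, the blocks remain independent. Consider a newly guessed block. Either it is already known to be marked, or a fraction $u>1/h$ of its cells is unread and it is marked with probability
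$$\frac{\delta u}{1-\delta+\delta u}\ge\frac\delta h=\frac1\lambda .$$
So, for any $g$, the probability that at least $g$ blocks are guessed and none of them is marked is at most $e^{-g/\lambda}$.

We now bound three bad events.

- The run succeeds, and some window of level below $d$ has at least $4\lambda S$ guesses. There are at most $d\cdot dm\cdot2^S\le2^{4S}$ pairs of a window and a starting state. So this has probability at most $(2/e)^{4S}<1/8$.
- The run succeeds, and the window of level $d$ has at least $3\lambda$ guesses. Its starting state is fixed, so this has probability at most $e^{-3}<1/8$.
- More than $M/h$ cells lie in marked blocks. By Markov's inequality, this has probability at most $d\delta h=1/8$.

Fix an input on which the run succeeds and no bad event occurs. By Lemma 4, at least $(1-1/h)M/L_k$ blocks of level $k$ are cleared.

For $k<d$, the number of blocks of level $k$ guessed in some window is at most
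$$4\lambda S\left\lceil\frac{dm}{w_k}\right\rceil\le\frac{8\lambda Sdm}{w_k}=\frac m{2hL_k}\le\frac M{hL_k}.$$
For $k=d$, it is at most $3\lambda\le Q/h=M/(hL_d)$. Thus, at every level $k$, at least $(1-2/h)M/L_k$ blocks are checked in some window.

**Charging the reads.** For each such block $B$, of level $k$, choose one window $I$ in which it is checked. Charge to $B$ every round $t\in I$ that reads a cell of $B$ and satisfies
$$t\le t(I,B)-w_{k-1}.\tag{2}$$
At least $(1-1/h)L_k-w_{k-1}\ge(1-2/h)L_k$ rounds are charged to $B$.

No round is charged twice. Blocks of the same level are disjoint, so suppose that $t$ is charged to $B$ in $I$ at level $k$, and to $B'$ in $I'$ at level $k'<k$. Then $B'\subseteq B$ and $I'\subseteq I$. A round that clears $B'$ also clears $B$, so
$$t(I,B)\le t(I',B')<t+w_{k'}\le t+w_{k-1},$$
which contradicts (2).

Summing over the levels gives $T\ge d(1-2/h)^2M\ge(1-6/h)\,dm$. ∎

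Lemma 5 has room for only $n-1$ levels. The next lemma shows that this limit is exact. It adapts the look-ahead technique for two-way automata of Hopcroft and Ullman (1967), using time-homogeneity to save one read.

**Lemma 6.** For $n\ge2$, there is a decoder with $O(n)$ registers that reads each observation at most $n-1$ times.

*Proof.* Call step $t\ge1$ *full* if layer $t$ has $n$ nodes and all of them have children. The pointers of a full step form a permutation. By Lemma 1 it is the unique optimal assignment of $\mathbf A$, so it is the same for all full steps.

Let $b_1<\dots<b_k=m$ be the steps $t\geq1$ that are not full, and let $b_0=0$. Phase $j$, for $0\le j<k$, starts with $v_{b_j}$, the pointers of step $b_j$, and $\mathbf f_{b_j+1}$. It proceeds as follows.

1. Give the children of $v_{b_j}$ distinct labels. Labels are inherited by descendants as steps are executed.
2. Execute steps $b_j+1,\dots,b_{j+1}$. Keep the common permutation of the full steps, the pointers of the last step, and the resulting score vector.
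3. While the current layer carries two different labels, *look ahead* by executing the next step on a scratch copy. This stops at the sink at the latest.
4. The surviving label identifies $v_{b_j+1}$. Output $v_{b_j+1},\dots,v_{b_{j+1}}$ by iterating the inverse permutation.

Outside the look-aheads, each $y_t$ is read once. Suppose that phase $j$ reads $y_t$ while looking ahead. Then $b_{j+1}<t$, and some child of $v_{b_j}$ off the main path has a descendant in layer $t$.

Let $b$ be the last step before $t$ that is not full. Since $b_j<b<t$, the subtree of that child contains a node of layer $b$ that has a child. The subtrees arising from different phases are disjoint, and they avoid $v_b$. At most $n-1$ nodes of layer $b$ have children, and $v_b$ is one of them. So at most $n-2$ look-aheads read $y_t$. ∎

**Theorem 4.** Fix $n\ge2$. The upper bounds below hold for every HMM with $n$ states, with deterministic decoders. The lower bounds hold for $\mathcal H_n$, against randomized decoders with success probability at least $1/2$.

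1. For $1\le r\le n-2$, $rm$ reads suffice with $O(m^{1/r})$ bits and $O(1)$ registers. With $o(m^{1/r})$ bits, $(r+1-o(1))m$ reads are necessary.
2. With $O(1)$ registers, $(n-1)m$ reads suffice. With $m^{o(1)}$ bits, $(n-1-o(1))m$ reads are necessary.

Moreover, uniformly in $n\ge2$, large $m$ and $S\ge\log m$, decoding $\mathcal H_n$ with $S$ bits requires $\Omega(m\cdot\min\{n,\log m/\log S\})$ reads.

*Proof.* The first upper bound is a standard form of checkpointing. Let $K=\lceil m^{1/r}\rceil$, and cut the steps into nested intervals of lengths $K^r,\dots,K,1$, truncated at $m$. Run $r$ copies of the forward recurrence, each with its own score vector.

Copy $i$ receives an interval of length at most $K^i$, together with the node of the main path at its right end. It runs through the interval and records the composition of the pointers on each of the at most $K$ subintervals. From these it deduces the nodes of the main path at their ends. It then hands the subintervals to copy $i-1$ from left to right, or outputs the nodes if $i=1$. Copy $r$ starts with the whole sequence and the sink.

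Each copy reads each symbol once, and the memory is $O(rKn\log n)$ bits and $O(rn)$ registers. The second upper bound is Lemma 6.

For the two lower bounds, raise $S$ to $\lceil\log m\rceil$ if necessary, and apply Lemma 5 with $d=r+1$ and $d=n-1$ respectively. In both cases $S^{d-1}=o(m)$, so the lemma applies to every fixed $h$ once $m$ is large.

For the last claim, take $h=12$ and
$$d=\max\{1,\ \min\{n-1,\lfloor c\log m/\log S\rfloor\}\}$$
for a small absolute constant $c>0$. If $d=1$, the hypothesis of Lemma 5 holds for large $m$. Otherwise $d\le S$, so $6\lambda^2(2\lambda^2S)^{d-1}\le S^{O(d)}\le m$. ∎

## Conclusion and future works

A known transition matrix saves a logarithmic factor in the memory of one-pass decoding, at no asymptotic cost in expected time. For a fixed number of states, the worst-case memory is $\Theta(m^{1/r})$ bits with $r\le n-2$ reads per observation, and drops to a constant number of registers at $r=n-1$. Our results are theoretical, and we have not evaluated the algorithms experimentally.

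Several questions remain:

- Can the optimal rate $\beta_n$ and quadratic time per observation be achieved together?
- Can the sampling in Lemma 3, our only use of randomness, be made deterministic within the same time?
- Can witnesses be encoded in subquadratic time after polynomial preprocessing? This would combine our saving in memory with the saving in time of Cairo, Farina, and Rizzi (2016).
- The model $\mathcal H_n$ has $O(n)$ symbols. How many reads are necessary over a binary alphabet?

## References

Backurs, A., and Tzamos, C. 2017. Improving Viterbi is hard: Better runtimes imply faster clique algorithms. In *ICML*.

Borodin, A., and Cook, S. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11(2).

Cairo, M.; Farina, G.; and Rizzi, R. 2016. Decoding hidden Markov models faster than Viterbi via online matrix-vector (max, +)-multiplication. In *AAAI*. arXiv:1512.00077.

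Ciaperoni, M.; Gionis, A.; Katsamanis, A.; and Karras, P. 2022. SIEVE: A space-efficient algorithm for Viterbi decoding. In *SIGMOD*.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2).

Deng, Z.; Liu, X.; Jiang, J.; Li, Y.; Deng, Q.; and Yang, X. 2025. FLASH Viterbi: Fast and adaptive Viterbi decoding for modern data systems. arXiv:2510.19301.

Gärtner, B., and Welzl, E. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25(4).

Goddard, W.; Kenyon, C.; King, V.; and Schulman, L. J. 1993. Optimal randomized algorithms for local sorting and set-maxima. *SIAM J. Comput.* 22(2).

Graham, R. L.; Yao, A. C.; and Yao, F. F. 1980. Information bounds are weak in the shortest distance problem. *J. ACM* 27(3).

Grice, J. A.; Hughey, R.; and Speck, D. 1997. Reduced space sequence alignment. *Comput. Appl. Biosci.* 13(1).

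Griewank, A. 1992. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.* 1(1).

Hopcroft, J. E., and Ullman, J. D. 1967. An approach to a unified theory of automata. *Bell Syst. Tech. J.* 46(8).

Pătraşcu, M., and Demaine, E. D. 2006. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35(4).

Šrámek, R.; Brejová, B.; and Vinař, T. 2007. On-line Viterbi algorithm and its relationship to random walks. arXiv:0704.0062.

Viterbi, A. J. 1967. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Trans. Inf. Theory* 13(2).
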